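# InfoNCE: Identifiability Without a Model of the Augmentations

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability theorems for Contrastive Learning rely on a loss that matches the distribution of positive pairs. Rusak et al. (2025) showed that real augmentations break this match, even for their anisotropic loss AnInfoNCE, and left open what is learned in that case. We prove that the latents are still recovered, up to a nonlinear readout. For every augmentation scheme with a square-integrable density ratio, and for any number of negatives, all near-minimizers of sufficiently wide AnInfoNCE retain every latent that affects the positive conditional. This holds even when the loss stays bounded away from the Bayes optimum. With enough negatives, the required width $m$ is linear in the mutual information $I$ between views: an erased feature has correlation $O(\sqrt{I/m})$ across the pair. This rate is optimal, whereas spectral methods can need width exponential in $I$. Standard InfoNCE at temperature $\tau$ pays an additional $\tau I$, which is also unavoidable.

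## 1 INTRODUCTION

*Contrastive Learning (CL)* trains an encoder to recognize which of several candidates is another view of a given anchor (van den Oord et al., 2018; Chen et al., 2020). Identifiability theory asks whether this recovers the latent factors of the data. The answer is known to be positive for isotropic changes of the latents (Zimmermann et al., 2021) and for latents that do not change at all (von Kügelgen et al., 2021). Rusak et al. (2025) covered anisotropic Gaussian changes by adding trainable weights to InfoNCE, which gives *AnInfoNCE*.

These proofs exhibit an encoder that attains an a priori lower bound on the loss and then analyze the case of equality. They give no conclusion when the bound is out of reach. Rusak et al. found this to be the practical situation, since crops and flips induce non-Gaussian and even bimodal conditionals. Nevertheless, under real augmentations AnInfoNCE recovered more latent information than InfoNCE. On CIFAR10 it recovered the most when its normalization was removed.

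We analyze this situation without assuming any form for the marginal or the conditional. Instead of locating the minimizer, we show that an encoder which erases a shared feature can always be improved. Our **contributions**:

- We prove that wide AnInfoNCE identifies the latents under arbitrary overlapping augmentations, even with a single negative (§3.2).
- We bound the information loss in terms of width, temperature, number of negatives and optimization error. Two of the bounds cover all local minimizers, and one rests on a concavity property of entropic optimal transport (§3.3).
- We show that a kernel smoother with bounded coefficients suffices as the readout (§3.4).
- We prove that the width rate and the term $\tau I$ are optimal, and that spectral encoders and linear readouts can require exponentially more width (§4).

## 2 BACKGROUND

**Contrastive Learning.** For an encoder $F:\mathcal X\to\mathbb R^m$, let $d(x,x')=\|F(x)-F(x')\|^2$. Given an anchor $x$, a positive $x_0=x^+$ and negatives $x_1,\dots,x_M$, write $d_j=d(x,x_j)$ and

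$$
L(F)=\mathbb E\Big[d_0+\ln\frac1{M+1}\sum_{j=0}^M e^{-d_j}\Big].\tag{1}
$$

This is the usual loss minus $\ln(M+1)$. We also allow the limit $M=\infty$ (Wang and Isola, 2020), where

$$
L(F)=\mathbb E\,d_0+\mathbb E\ln Z(x),\qquad Z(x)=\mathbb E_{x'}e^{-d(x,x')}.
$$

Three classes of encoders of *width* $m$ give three losses. In the first two, $f$ takes values in $\mathbb S^{m-1}$.

| Loss | Encoders |
|---|---|
| InfoNCE at temperature $\tau$ | $F=f/\sqrt{2\tau}$ |
| AnInfoNCE | $F=\hat\Lambda^{1/2}f$, with $\hat\Lambda$ diagonal, positive and trainable |
| Unnormalized AnInfoNCE | any bounded $F$ |

**Identifiability With a Matched Loss.** Beyond the works above, Matthes et al. (2023) treat families of distance-based conditionals, and Klindt et al. (2026) treat Gaussian latents with isotropic transitions. Such results often give *linear* identifiability, which is a stronger conclusion than ours under much stronger assumptions. Zhang et al. (2026) address multimodal conditionals by enriching the similarity function. We leave the losses unchanged.

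**Guarantees Without a Latent Model.** The closest results are those of Oko et al. (2025) and Lin and Mei (2025). They bound the information lost by an encoder by its excess loss over the Bayes optimum. Tosh et al. (2021) also work relative to the Bayes-optimal similarity. For (1), this excess need not vanish at any width (Thm. 3 v). Gui et al. (2025) study a trainable temperature when exactly aligned representations exist. The spectral loss needs no model, since its minimizers are leading eigenfunctions of the augmentation operator (HaoChen et al., 2021), but it can need exponential width (Thm. 3 iv). On the negative side, InfoNCE can suppress features (Robinson et al., 2021), and augmentations without overlap give vacuous guarantees (Saunshi et al., 2022).

**Borrowed Ideas.** Summing the gains from extra capacity to exclude a few unlucky model sizes follows Błasiok et al. (2024). Random rank-one perturbations of a low-rank optimum appear in Mei et al. (2017). Lemma 1 concerns the entropic self-transport cost studied by Feydy et al. (2019), and is an analogue of Costa's (1985) concavity of entropy power. For derivatives of the entropic cost, see Conforti and Tamanini (2021).

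## 3 IDENTIFIABLE CL UNDER ARBITRARY AUGMENTATIONS

### 3.1 Setup and Intuition

As in SimCLR, both views are augmentations of one source $s$, such as a clean image.

**Assumption 1** (CL with overlapping augmentations). The **data** satisfy:

- i) The views $x,x^+$ lie in a Borel set $\mathcal X$ of a Euclidean space and are i.i.d. given $s$.
- ii) Their marginal $p$ has no atoms. Negatives are independent draws from $p$.
- iii) Their joint law $P$ has a density $r$ with respect to $p\otimes p$, and $I=\mathbb E_P\ln r<\infty$.

The **model** satisfies:

- iv) The encoder ranges over all measurable maps in one of the three classes.

Let $V(m)$ be the infimum of $L$ over the class at width $m$. An *$\varepsilon$-minimizer* is an encoder with $L(F)\le V(m)+\varepsilon$. For $m\ge2$, restricting to continuous encoders does not change $V(m)$, by bounded almost-everywhere approximation. We write $J=\min\{I,\ln(M+1)\}$ and $P\varphi(x)=\mathbb E[\varphi(x^+)\mid x]$.

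Without a model, nothing distinguishes the latents from their invertible reparametrizations. We therefore ask what can be decoded from $F(x)$. We call a function of $x$ *visible* if it is measurable with respect to the functions $P\varphi$, $\varphi$ bounded. These are the quantities determined by the positive conditional.

**Definition 1** (Erased correlation).

$$
\ell(F)=\sup\big\{\mathbb E[u(x)u(x^+)]:\ |u|\le1,\ \mathbb E[u(x)\mid F(x)]=0\big\}.
$$

A bounded feature whose correlation across the pair exceeds $\ell(F)$ cannot be erased. Thus $\ell(F)$ marks where the encoder cuts off the continuum from content to style. It also controls decoding errors.

**Proposition 1.** Under Assum. 1:

- i) Every label $y(s)$ with $|y|\le1$ satisfies $\mathbb E(\mathbb E[y\mid x]-\mathbb E[y\mid F])^2\le2\sqrt{\ell(F)}$.
- ii) Every $y(x)$ with $|y|\le1$ and $Py=\rho y$, $\rho>0$, satisfies $\mathbb E(y-\mathbb E[y\mid F])^2\le2\sqrt{\ell(F)/\rho}$.
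- iii) For every visible $y\in L^2(p)$, the error $\mathbb E\|y-\mathbb E[y\mid F]\|^2$ tends to zero with $\ell(F)$, uniformly over encoders.
- iv) If $x=g(z)$ with $g$ Borel and injective, and distinct latents $z$ have distinct positive conditionals, then $z$ is visible.

Our proofs compare the true positive with the candidate that the model selects. Let $\pi_j\propto e^{-d_j}$ be the softmax weights, and let $\hat x=x_j$ with probability $\pi_j$. For $M=\infty$, let $\hat x$ have density $e^{-d(x,\cdot)}/Z(x)$ with respect to $p$. Define the *defect*

$$
\gamma(F)=\sup_{|u|\le1}G(u),\qquad G(u)=\mathbb E[u(x)u(x^+)]-\mathbb E[u(x)u(\hat x)].\tag{2}
$$

One extra coordinate can lower the loss by $\gamma^2/2$, however badly the similarity matches the data. On the other hand, the softmax cannot use an erased feature to choose among negatives, so erasing a correlated feature creates a defect.

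### 3.2 Identifiability of Misspecified CL

**Theorem 1** (Identifiability without a model). Suppose Assum. 1 holds and $r\in L^2(p\otimes p)$. Fix $M\in\{1,2,\dots,\infty\}$, a visible square-integrable latent $z$, and $\delta>0$. There are $m_0$ and $\varepsilon_0>0$ such that every $\varepsilon_0$-minimizer of AnInfoNCE of width $m\ge m_0$ satisfies

$$
\ell(F)\le\delta\qquad\text{and}\qquad\mathbb E\,\|z-\mathbb E[z\mid F(x)]\|^2\le\delta .
$$

If $V(m)=V(m+2)$, then $z$ is almost surely a function of $F(x)$ for every exact minimizer of width $m$.

The conditional may be multimodal and may depend on the anchor, and the latents may be dependent and non-uniform. The theorem concerns all near-minimizers, so its conclusion survives any modification of the encoder that barely changes the loss. The approximate statement also holds for InfoNCE once $\tau$ and $1/(\tau m)$ are small enough.

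*Proof Sketch (full proof in Appx. A and B).* The gains $V(m)-V(m+2)$ are summable, so the defect of near-minimizers tends to zero. For finite $M$, the defect only sees positive pairs weighted by the probability $w$ of missing them, and this weighting can destroy positive semidefiniteness. We project $r$ onto the erased features in both arguments and test the resulting kernel $R$ against itself. This bounds $\mathbb E[wR^2]$. A rank argument shows that $w$ is rarely small, so $R$ is small. ∎

### 3.3 Extending Identifiability to a Prescribed Width

Let $\alpha_M=\inf_{K>0}\{K/(M+1)+P(r>K)\}$ and $\alpha_\infty=0$. This term is small once $M$ is much larger than the typical density ratio of a positive pair.

**Theorem 2** (Width linear in the mutual information). Under Assum. 1, every encoder satisfies $\ell(F)\le\gamma(F)+\alpha_M$. For an $\varepsilon$-minimizer $F$ of width $m$:

- i) **AnInfoNCE**, any $M$. For each $\eta>0$, at all but at most $4J/\eta^2$ widths,
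$$\gamma(F)\le\eta+\sqrt{2\varepsilon}.$$
- ii) **InfoNCE**, any $M$, $\tau\le1$ and $m\ge2$. With an absolute constant $C$,
$$\gamma(F)\le\tau J+\frac{C}{\tau m}+6\sqrt\varepsilon .$$
- iii) **Unnormalized AnInfoNCE**, $M=\infty$ and $m\ge16$.
$$\gamma(F)\le13\sqrt{I/m}+5\sqrt\varepsilon .$$

Parts ii) and iii) also hold with $\varepsilon=0$ for every local minimizer in the uniform norm.

Neither the latent dimension nor the spectrum of the augmentations appears in these bounds. If $Jm\ge1$, the temperature $\tau=(Jm)^{-1/2}$ gives the rate $\sqrt{J/m}$ in ii). Part iii) shows that a trainable scale reaches this rate without tuning. The reason is the following inequality.

**Lemma 1** (Concavity of Sinkhorn entropy power). For a finitely supported probability measure $\mu$ on $\mathbb R^m$, let

$$
\Phi(t)=\min_{\Gamma}\Big\{t\,\mathbb E_\Gamma\|a-b\|^2+\mathrm{KL}(\Gamma\,\|\,\mu\otimes\mu)\Big\},
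$$

where $\Gamma$ ranges over couplings of $\mu$ with itself. Then $t\mapsto e^{\Phi(t)/m}$ is concave on $[0,\infty)$.

*Proof Sketch of Thm. 2 (full proof in Appx. A–C).* Part i) counts the widths at which extra coordinates help. In ii) and iii), we add the missing feature along a random direction of the existing space. Its interference with the old features is of order $1/m$ times their squared scale. For InfoNCE this scale is $1/\tau$. Without normalization, Lemma 1 shows that an encoder which does no worse than a constant has local squared scale $O(\sqrt{Im}+I)$. ∎

### 3.4 Extending Identifiability to Kernel Readouts

Conditional expectations could in principle exploit minute differences between embeddings. For $M=\infty$ this is unnecessary. Consider the kernel smoother given by the learned similarity,

$$
Ta(x)=\mathbb E_{x'}\big[a(x')e^{-d(x,x')}\big]\big/Z(x).
$$

**Corollary 1** (Kernel readout. Proof in Appx. B). Let $M=\infty$. For every label $y(s)$ with $|y|\le1$ and every $B>0$, there is a function $a$ with $|a|\le B$ such that

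$$
\mathbb E\,\big|\mathbb E[y\mid x]-Ta(x)\big|\le\sqrt{\gamma(F)}+\frac1{4B}.
$$

The bound on the coefficients depends on neither the width nor the task.

## 4 ANALYSIS

We now examine which features of these guarantees are necessary.

**Theorem 3** (Sharpness. Proof in Appx. D). Each of the following occurs for data satisfying Assum. 1. Parts i), ii) and v) use $M=\infty$.

- i) **Width.** For any $m\ge3$ and $0<\rho\le\frac12$, we have $m\rho^2/2\le I\le m\rho^2$, and AnInfoNCE, normalized or not, has a $\rho^4$-minimizer with $\ell\ge\rho\ge\sqrt{I/m}$.
- ii) **Temperature.** For any $\tau>0$ and integer $n\ge4/\tau$, InfoNCE has minimizers at every width $m\ge n$, and all of them have $\ell\ge2/(3\tau n)\ge\tau I/12$.
- iii) **Negatives.** For arbitrarily large $I$, all finite $M$ and all $m\ge2$, AnInfoNCE has a $4Me^{-I}$-minimizer with $\ell\ge\frac12$.
- iv) **Spectral encoders and linear readouts.** For any $m$ and $0<\rho<1$, we have $I\le2\rho\ln(4m)$, and every encoder made of $m$ leading eigenfunctions of $P$ has $\ell\ge\rho/2$. Moreover, for every encoder of width $m$ there is a label $|y|\le1$ for which all affine readouts miss $\mathbb E[y\mid x]$ by mean squared error at least $\rho/2$.
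- v) **Persistent mismatch.** The ratio $r$ is bounded and $z$ is visible, but $\inf_mV(m)$ strictly exceeds the Bayes value $-I$.

**The width rate is optimal.** In i), the optimization term $\sqrt\varepsilon=\rho^2$ is of lower order than the erased correlation. Hence $\sqrt{I/m}$ in Thm. 2 iii) can be improved by at most a constant.

**A fixed temperature loses information at every width.** By ii), the term $\tau J$ is necessary. A trainable scale removes it, whether or not the conditional is Gaussian. This agrees with the advantage of AnInfoNCE in latent recovery that Rusak et al. measured under real augmentations.

**Few negatives require precise optimization.** One negative suffices in Thm. 1. By iii), however, when $M\ll e^I$ the optimization error may have to be as small as $Me^{-I}$.

**The softmax saves exponentially many dimensions.** To reach $\ell\le\eta$, Thm. 2 iii) needs width $O(I/\eta^2)$. By iv), spectral encoders can need width $e^{\Omega(I/\eta)}$. Linear readouts face the same barrier for every encoder, so a weak linear probe does not imply that information was lost.

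**Discussion.** Our results concern population losses and unrestricted encoders. They require overlap between the views of different sources, which practical pipelines may provide only weakly. They do not give linear identifiability or predict linear-probe accuracy. We also do not know whether the exceptional widths in Thm. 2 i) all lie below $O(J/\eta^2)$.

## 5 CONCLUSION

Contrastive learning does not need a correct model of the augmentations to retain the latents. Under overlap, optimality and sufficient width are enough. With many negatives, the worst-case threshold for erasing a feature is of order $\sqrt{I/m}$, and a fixed temperature can raise it to order $\tau I$. Which further assumptions make the retained information linearly accessible remains open.

## A The Defect of an Encoder

Write $\mathcal L(d)$ for the loss as a function of an arbitrary bounded measurable $d$. It is convex and $\mathcal L(0)=0$. Moreover $\mathcal L\ge-J$: the bound $-\ln(M+1)$ is immediate, and $-I$ is the InfoNCE bound on mutual information (Poole et al., 2019). Note also that $0\le\gamma\le2$ and $G(u)\le\|u\|_\infty^2\gamma$.

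Fix an increasing sequence $(\mathcal A_n)$ of finite partitions that generates the Borel sets of $\mathcal X$. A *sign* is a measurable map $v:\mathcal X\to\{\pm1\}$.

**Lemma A.1.** The supremum in (2) may be restricted to signs.

*Proof.* Let $|u|\le1$. Since $p$ has no atoms, there is a sign $v_n$ with the same integral as $u$ over every cell of $\mathcal A_n$. Then

$$
\int(v_n\otimes v_n)\,k\;d(p\otimes p)\ \to\ \int(u\otimes u)\,k\;d(p\otimes p)
$$

whenever $k$ is the indicator of a product of two cells. By density and boundedness, the same holds for all $k\in L^1(p\otimes p)$. The laws of $(x,x^+)$ and $(x,\hat x)$ have densities with respect to $p\otimes p$, so $G(v_n)\to G(u)$. ∎

The restriction matters because $\hat x$ need not have law $p$. For a sign, the squared difference

$$
a_v(x,x')=(v(x)-v(x'))^2=2-2v(x)v(x')
$$

contains no term that depends on this marginal alone.

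**Lemma A.2.** For every sign $v$ and $t\ge0$,

$$
\mathcal L(d+ta_v)\le\mathcal L(d)-2tG(v)+2t^2 .
$$

*Proof.* The change in loss is

$$
t\,\mathbb E\,a_v(x,x^+)+\mathbb E\ln\mathbb E_{\hat x}\,e^{-ta_v(x,\hat x)},
$$

where the inner expectation is over the selection of $\hat x$. Since $0\le a_v\le4$, Hoeffding's lemma bounds the logarithm by $-t\,\mathbb E_{\hat x}a_v+2t^2$. Finally, $\mathbb Ea_v(x,x^+)-\mathbb Ea_v(x,\hat x)=-2G(v)$. ∎

**Lemma A.3.**

- i) $\ell(F)\le\gamma(F)+\alpha_M$.
- ii) If $r\in L^2$, then for every $\delta>0$ there is $\gamma_0>0$, depending only on $P$ and $\delta$, such that $\gamma(F)\le\gamma_0$ implies $\ell(F)\le\delta$.

*Proof.* Call a bounded $u$ *erased* if $\mathbb E[u\mid F]=0$. For $M=\infty$, an erased $u$ has $Tu=0$. Hence $G(u)=\mathbb E[u(x)u(x^+)]$, and both claims follow. Now let $M<\infty$. Inner products and norms below refer to $p\otimes p$.

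**Step 1: Erased features only meet the positive.** For $j\ge1$, the negative $x_j$ is independent of the other samples and enters $\pi_j$ only through $F(x_j)$. So $\mathbb E[\pi_ju(x)u(x_j)]=0$ for erased $u$, and

$$
G(u)=\mathbb E[(1-\pi_0)u(x)u(x^+)]=\langle wr,\,u\otimes u\rangle .\tag{3}
$$

Here $w(x,x')$ is the average of $1-\pi_0$ over the negatives when $x_0=x'$. It lies in $[0,1]$ and depends only on $(F(x),F(x'))$.

By (3), $\ell\le\gamma+\mathbb E\pi_0$. If $x_0$ is drawn from $p$ independently of $x$, then $\pi_0$ has mean $1/(M+1)$ by exchangeability. Reweighting by $r$ and splitting at $r=K$ gives $\mathbb E\pi_0\le K/(M+1)+P(r>K)$. This proves i).

**Step 2: Testing the erased part of $r$ against itself.** Let $\Pi=\mathrm{Id}-\mathbb E[\,\cdot\mid F]$ and $R=(\Pi\otimes\Pi)r$. The operator $\Pi\otimes\Pi$ is an orthogonal projection, and it commutes with multiplication by $w$.

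Given $\beta>0$, choose $n$ so that the average $r_0$ of $r$ over products of cells of $\mathcal A_n$ satisfies $\|r-r_0\|_2\le\beta$. The kernel $r_0$ is positive semidefinite, because

$$
\mathbb E[u(x)u(x^+)]=\mathbb E\big(\mathbb E[u\mid s]\big)^2\ge0 .\tag{4}
$$

Thus $r_0=\sum_i\varphi_i\otimes\varphi_i$ for finitely many step functions $\varphi_i$, which do not depend on $F$ or $M$. Put $R_0=(\Pi\otimes\Pi)r_0$ and $C_\beta=4\sum_i\|\varphi_i\|_\infty^2$. Applying (3) to each $\Pi\varphi_i$ and summing gives

$$
\langle wR,R_0\rangle=\langle wr,R_0\rangle\le C_\beta\gamma .
$$

Since $\|R-R_0\|_2\le\beta$ and $\|R\|_2\le\|r\|_2$, we obtain

$$
\langle wR,R\rangle\le C_\beta\gamma+\beta\|r\|_2 .\tag{5}
$$

**Step 3: The weight is rarely small.** If $d_1\le d_0$, then $\pi_0\le\frac12$. Therefore

$$
w(x,x')\ge\tfrac12\,p\{x'':d(x,x'')\le d(x,x')\}.
$$

A distribution function evaluated at its own random variable is at most $b$ with probability at most $b$. Hence $(p\otimes p)\{w\le b\}\le2b$.

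An erased $u$ with $|u|\le1$ satisfies $\mathbb E[u(x)u(x^+)]=\langle R,u\otimes u\rangle\le\|R\|_1$. Splitting at $w=b$ and using Cauchy–Schwarz and (5) gives

$$
\ell(F)\le\sqrt{2b}\,\|r\|_2+\sqrt{(C_\beta\gamma+\beta\|r\|_2)/b}.
$$

Choose $b$, then $\beta$, then $\gamma_0$ small enough. ∎

## B Identifiability Theory

### B.1 Proof of Prop. 1

For i), let $e=\mathbb E[y\mid x]-\mathbb E[y\mid F]$. Then $e/2$ is admissible in Defn. 1. By Cauchy–Schwarz and (4),

$$
\mathbb Ee^2=\mathbb E[e(x)y(s)]=\mathbb E\big[y\,\mathbb E[e\mid s]\big]\le2\sqrt\ell .
$$

For ii), let $e=y-\mathbb E[y\mid F]$. Cauchy–Schwarz for the positive form (4) gives

$$
\rho\,\mathbb Ee^2=\mathbb E[e\,Py]\le\sqrt{\mathbb E[e\,Pe]\,\mathbb E[y\,Py]}\le2\sqrt{\ell\rho}.
$$

For iii), a visible $y$ is an $L^2$ limit of functions $\psi(P\varphi_1,\dots,P\varphi_k)$ with $\psi$ Lipschitz and $|\varphi_i|\le1$. Each $P\varphi_i$ is the conditional expectation, given $x$, of the label $\mathbb E[\varphi_i\mid s]$. By i), replacing every $P\varphi_i$ by $\mathbb E[P\varphi_i\mid F]$ changes this function by at most $2k\,\mathrm{Lip}(\psi)^2\sqrt\ell$ in mean square. The result is a function of $F$, which proves the claim.

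For iv), take countably many bounded $\varphi_i$ whose integrals determine a probability measure. The Borel map $x\mapsto(P\varphi_i(x))_i$ is injective. By the Lusin–Souslin theorem, it has a Borel inverse on its image, and so does $g$. Thus $z$ is visible. ∎

### B.2 Proof of Thm. 2 i) and Thm. 1

**Step 1: Two extra coordinates accommodate any sign.** Let $F$ be an $\varepsilon$-minimizer of AnInfoNCE of width $m$, and let $U=(F,\sqrt t\,v)$. For large $\lambda$, the map $(U,\sqrt{\lambda-\|U\|^2})$ is an AnInfoNCE encoder of width $m+2$ with $\hat\Lambda=\lambda\,\mathrm{Id}$. As $\lambda\to\infty$, its squared distances converge uniformly to $d+ta_v$. By Lemma A.2,

$$
V(m+2)\le V(m)+\varepsilon-2tG(v)+2t^2 .
$$

Put $\Delta_m=V(m)-V(m+2)$. Optimizing over $t\ge0$ and using Lemma A.1 gives

$$
\gamma(F)\le\sqrt{2(\varepsilon+\Delta_m)}.\tag{6}
$$

**Step 2: The gains are summable.** Padding with a zero coordinate shows that $V$ is nonincreasing. Constant encoders give $V\le0$, and we know $V\ge-J$. Therefore $\sum_m\Delta_m\le2J$, and at most $4J/\eta^2$ widths have $\Delta_m>\eta^2/2$. Together with (6), this proves Thm. 2 i).

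In particular $\Delta_m\to0$. Thm. 1 follows from (6), Lemma A.3 ii) and Prop. 1 iii). If $\varepsilon=\Delta_m=0$, then $\gamma=0$, so $\ell$ and the decoding error vanish. For InfoNCE, use Thm. 2 ii) in place of (6). ∎

### B.3 Proof of Cor. 1

Write $\bar y=\mathbb E[y\mid x]$. For bounded $u$, define $T^*u\in L^1(p)$ by $\mathbb E[u\,Ta]=\mathbb E[a\,T^*u]$. Balls of $L^\infty(p)$ are convex and weak-* compact. The function $\mathbb E[u(\bar y-Ta)]$ is affine and weak-* continuous in each of $u$ and $a$. Sion's minimax theorem gives

$$
\min_{|a|\le B}\|\bar y-Ta\|_1=\sup_{|u|\le1}\big\{\mathbb E[u\bar y]-B\|T^*u\|_1\big\}.
$$

Let $q=\|T^*u\|_1$. By (4) and (2),

$$
\mathbb E[u\bar y]\le\sqrt{\mathbb E[u(x)u(x^+)]}\le\sqrt{\gamma+q}\le\sqrt\gamma+\sqrt q .
$$

Finally, $\sqrt q-Bq\le1/(4B)$. ∎

## C Bounds at Every Width

### C.1 InfoNCE: Proof of Thm. 2 ii)

The letter $C$ denotes absolute constants. A prime denotes evaluation at $x'$. Fix a sign $v$ and $0<t\le1/32$, and put $\sigma^2=2\tau t\le1/16$. For $\theta$ uniform on $\mathbb S^{m-1}$, define

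$$
f_\theta=\frac{f+\sigma v\theta}{\|f+\sigma v\theta\|},\qquad
k_\theta=\langle f_\theta,f_\theta'\rangle,\qquad
\tilde k=\frac{\langle f,f'\rangle+\sigma^2vv'}{1+\sigma^2}.
$$

**Step 1: A random direction imitates a new coordinate.** Expanding gives $k_\theta=(\tilde k+\lambda)/\sqrt{(1+q)(1+q')}$, where

$$
q=\frac{2\sigma v\langle\theta,f\rangle}{1+\sigma^2},\qquad
\lambda=\frac{\sigma(v\langle\theta,f'\rangle+v'\langle\theta,f\rangle)}{1+\sigma^2}.
$$

Each of $\lambda,q,q'$ has mean zero, absolute value at most $\frac12$, and second moment at most $4\sigma^2/m$. Since $|\tilde k|\le1$, Taylor's theorem gives $|\mathbb E_\theta k_\theta-\tilde k|\le C\sigma^2/m$.

Normalization is $\frac43$-Lipschitz on vectors of length at least $\frac34$, so $\theta\mapsto k_\theta$ is $3\sigma$-Lipschitz. Concentration on the sphere states that $\ln\mathbb Ee^{\psi-\mathbb E\psi}\le C\,\mathrm{Lip}(\psi)^2/m$ (Vershynin, 2018, Thm. 5.1.4). Using $\tau\le1$, we get

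$$
\ln\mathbb E_\theta e^{k_\theta/\tau}\le\frac{\tilde k}\tau+\frac{C\sigma^2}{\tau^2m}.
$$

Also $(1-\tilde k)/\tau=(d+ta_v)/(1+\sigma^2)$. Moving $\mathbb E_\theta$ inside the logarithm of the loss by Jensen's inequality yields

$$
\mathbb E_\theta L\big(f_\theta/\sqrt{2\tau}\big)\le\mathcal L\Big(\frac{d+ta_v}{1+\sigma^2}\Big)+\frac{Ct}{\tau m}.
$$

**Step 2: Paying for the normalization.** For $0\le c\le1$ and any bounded $\tilde d$, convexity gives

$$
\mathcal L(c\tilde d)\le c\,\mathcal L(\tilde d)\le\mathcal L(\tilde d)+(1-c)J .
$$

Take $c=1/(1+\sigma^2)$, so that $1-c\le2\tau t$. By Lemma A.2,

$$
\mathbb E_\theta L\big(f_\theta/\sqrt{2\tau}\big)-L(F)\le-2tX+2t^2,\qquad X=G(v)-\tau J-\frac C{\tau m}.
$$

For an $\varepsilon$-minimizer, the left side is at least $-\varepsilon$. If $X>0$, take $t=X/64\le1/32$ to get $X^2/36\le\varepsilon$. For a local minimizer, the left side is nonnegative for small $t$, so $X\le0$. Lemma A.1 completes the proof. ∎

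### C.2 Proof of Lemma 1

Write $d=\|a-b\|^2$ for $a,b$ in the support of $\mu$.

**Step 1: Differentiating the cost.** The function

$$
\varphi\mapsto2\,\mathbb E_\mu\varphi-\mathbb E_{\mu\otimes\mu}\,e^{\varphi(a)+\varphi(b)-td}
$$

has a negative definite Hessian and tends to $-\infty$ at infinity, as the terms with $a=b$ show. Its maximizer $\varphi_t$ is smooth in $t$ by the implicit function theorem. The first-order condition says that

$$
\Gamma_t=e^{\varphi_t(a)+\varphi_t(b)-td}\,\mu\otimes\mu
$$

is a coupling of $\mu$ with itself. The objective at any coupling $\Gamma$ equals $\mathrm{KL}(\Gamma\|\Gamma_t)+2\mathbb E_\mu\varphi_t$. Hence $\Phi(t)=2\mathbb E_\mu\varphi_t$.

Let $S=\dot\varphi_t(a)+\dot\varphi_t(b)-d$, so that $\dot\Gamma_t=S\,\Gamma_t$. The marginals do not move, so $\mathbb E[S\mid a]=\mathbb E[S\mid b]=0$ under $\Gamma_t$. It follows that

$$
\Phi'=\mathbb E_{\Gamma_t}d,\qquad\Phi''=\mathbb E_{\Gamma_t}[d\,S]=-\mathbb E_{\Gamma_t}S^2 .
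$$

**Step 2: Using the dimension.** For $t>0$,

$$
e^{-t\|a-b\|^2}\propto\int_{\mathbb R^m}e^{-2t\|a-y\|^2}e^{-2t\|b-y\|^2}\,dy .\tag{7}
$$

So under $\Gamma_t$, the points $a$ and $b$ are i.i.d. given an auxiliary variable $y$. Let $\bar a_y$ and $\Sigma_y$ be their conditional mean and covariance. Given $y$, the variable $S$ is the sum of a function of $a$, a function of $b$, and $2\langle a-\bar a_y,b-\bar a_y\rangle$. The last term is orthogonal to the other two. Thus

$$
\mathbb E[S^2\mid y]\ge4\operatorname{tr}(\Sigma_y^2)\ge\frac{(2\operatorname{tr}\Sigma_y)^2}{m}=\frac{\mathbb E[d\mid y]^2}{m}.
$$

Averaging over $y$ and applying Jensen's inequality gives $\Phi''+(\Phi')^2/m\le0$. This is the concavity of $e^{\Phi/m}$. ∎

### C.3 Unnormalized AnInfoNCE: Proof of Thm. 2 iii)

Put $D=\mathbb Ed_0$ and $H=-\mathbb E\ln Z\ge0$, so that $L(F)=D-H$.

**Step 1: Bounding the learned scale.** First suppose that $F$ takes finitely many values, and let $\mu$ be its law. The law of $(F(x),F(x^+))$ is a coupling, so data processing gives $\Phi(\frac12)\le D/2+I$. Dropping the second marginal constraint and using the Gibbs variational principle gives $\Phi(1)\ge H$. Since $\Phi(0)=0$, Lemma 1 yields

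$$
\tfrac12\big(1+e^{H/m}\big)\le e^{(D/2+I)/m}.
$$

Both $D$ and $H$ are continuous under uniform approximation, so this holds for every bounded $F$.

An $\varepsilon$-minimizer has $D-H\le\varepsilon$, because $V(m)\le0$. With $\kappa=(I+\varepsilon/2)/m$, we obtain $\cosh(H/2m)\le e^\kappa$. Therefore

$$
\frac H{2m}\le\kappa+\ln\big(1+\sqrt{1-e^{-2\kappa}}\big)\le\kappa+\sqrt{2\kappa}.\tag{8}
$$

**Step 2: Adding a sign in a random direction.** Let $F_\theta=F+\sqrt t\,v\theta$, where $\theta\sim N(0,\mathrm{Id}/m)$ and $0<t\le1$. Its squared distances $d_\theta$ satisfy $\mathbb E_\theta d_\theta=d+ta_v$. With $b=8t/m\le\frac12$, Gaussian integration gives

$$
\mathbb E_\theta e^{-d_\theta}
=\Big(1+\frac{2ta_v}m\Big)^{-m/2}\exp\Big(-\frac d{1+2ta_v/m}\Big)
\le\exp\big(-d-ta_v+bd+t^2\big).
$$

Here we used $\ln(1+h)\ge h-h^2/2$, $a_v\le4$ and $m\ge16$. By Jensen and Cauchy–Schwarz,

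$$
\mathbb E_\theta\ln\frac{Z_\theta(x)}{Z(x)}\le t^2+\tfrac12\ln\mathbb E_{\hat x}e^{-2ta_v}+\tfrac12\ln\mathbb E_{\hat x}e^{2bd}.
$$

Hoeffding's lemma bounds the middle term by $-t\,\mathbb E_{\hat x}a_v+4t^2$. For the last term, concavity of the power $1-2b$ gives

$$
\mathbb E_{\hat x}e^{2bd}=\mathbb E_{x'}e^{-(1-2b)d}/Z\le Z^{-2b}.
$$

Averaging over $x$ and adding the change in $D$, we conclude that

$$
\mathbb E_\theta L(F_\theta)-L(F)\le-2t\Big(G(v)-\frac{4H}m\Big)+5t^2 .\tag{9}
$$

**Step 3: Concluding.** The left side of (9) is at least $-\varepsilon$. If the bracket is positive, take $t$ to be one fifth of it. By Lemma A.1, $\gamma\le4H/m+\sqrt{5\varepsilon}$.

If $\kappa\le1/32$, then (8) gives $4H/m\le13\sqrt\kappa$. Otherwise $\gamma\le2\le13\sqrt\kappa$. In both cases

$$
\gamma\le13\sqrt\kappa+\sqrt{5\varepsilon}\le13\sqrt{I/m}+5\sqrt\varepsilon .
$$

Now let $F$ be a local minimizer. The convex function $c\mapsto\mathcal L(cd)$ has a local minimum at $c=1$. Hence $L(F)\le0$, and (8) holds with $\varepsilon=0$. The probability that $F_\theta$ leaves a fixed uniform neighborhood of $F$ is $o(t)$, and $L\ge-I$. So the left side of (9) is at least $-o(t)$. Letting $t\to0$ gives $\gamma\le4H/m$, and we finish as before. ∎

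## D Proof of Thm. 3

A *bit with correlation $\rho$* is a uniform source sign that is flipped independently in each view with probability $(1-\sqrt\rho)/2$. Its two views share at most $\ln(1+\rho^2)\le\rho^2$ nats. The components of each example are independent. When they are discrete, we append a uniform coordinate that is resampled in each view. This removes the atoms without changing $I$.

For $M=\infty$ and any coupling $Q$ of $p$ with itself, the Gibbs variational principle gives

$$
L(F)\ge\mathbb E_Pd-\mathbb E_Qd-\mathrm{KL}(Q\,\|\,p\otimes p),\tag{10}
$$

with equality if $Q$ is the law of $(x,\hat x)$.

### D.1 Width

Let $x=(c,b)$, where $b$ is a bit with correlation $\rho$, and $(c,c^+)$ has density proportional to $e^{\kappa\langle c,c^+\rangle}$ on $\mathbb S^{m-1}\times\mathbb S^{m-1}$. By (7), these views are conditionally i.i.d. Choose $\kappa$ so that $\mathbb E\langle c,c^+\rangle=\rho$.

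The AnInfoNCE encoder $F^*=\sqrt{\kappa/2}\,c$ erases $b$, so $\ell(F^*)\ge\rho$. Its loss is $-I_c$, where $I_c$ is the mutual information of $c$ and $c^+$.

**Step 1: Estimating $I_c$.** Let $B_\nu$ be the modified Bessel function of the first kind. Amos (1974) proves, for $\nu\ge0$, that

$$
\frac\kappa{\nu+1+\sqrt{\kappa^2+(\nu+1)^2}}\le\frac{B_{\nu+1}(\kappa)}{B_\nu(\kappa)}\le\frac\kappa{\nu+\sqrt{\kappa^2+(\nu+2)^2}} .
$$

For $\nu=m/2-1$, the middle term is $\rho$. The left inequality rearranges to $\kappa\le m\rho/(1-\rho^2)$. The right one gives $\kappa(1-\rho^2)\ge(m-2)\rho+2m\rho^2/\kappa$. Together they imply $\kappa\ge(m-2)\rho/(1-\rho^2)+2\rho$. Integrating $dI_c/d\rho=\kappa$ yields

$$
-\tfrac{m-2}2\ln(1-\rho^2)+\rho^2\le I_c\le-\tfrac m2\ln(1-\rho^2).\tag{11}
$$

In particular, $m\rho^2/2\le I\le\frac23m\rho^2+\rho^2\le m\rho^2$.

**Step 2: Bounding the loss of every encoder.** Let $F$ be bounded and, without loss of generality, centered. By the Funk–Hecke formula, the eigenvalues of the spherical factor are $B_{\nu+k}(\kappa)/B_\nu(\kappa)$, which decrease in $k$. So $P$ has norm $\rho$ on centered functions, and

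$$
\mathbb Ed_0\ge2(1-\rho)\,\mathbb E\|F\|^2 .
$$

Consider the reproducing kernel Hilbert space of $k(a,a')=e^{-\|a-a'\|^2}$, and the function

$$
h(a)=(1-\rho^2)^{m/4}e^{-(1-\rho)\|a\|^2}.
$$

It has norm one. Indeed, in one dimension the functions $e^{-a^2}a^j\sqrt{2^j/j!}$ form an orthonormal basis, so $e^{-(1-\rho)a^2}$ has squared norm $\sum_n\binom{2n}n(\rho/2)^{2n}=(1-\rho^2)^{-1/2}$.

The element $\mathbb E[k(F(x),\cdot)/\sqrt{Z(x)}]$ has squared norm $\mathbb E_{p\otimes p}[e^{-d}/\sqrt{Z(x)Z(x')}]$. This is at most $\mathbb E_{p\otimes p}[e^{-d}/Z(x)]=1$ by the AM–GM inequality. Pairing the element with $h$ gives $\mathbb E[h(F)/\sqrt Z]\le1$. Jensen's inequality then gives $\mathbb E\ln Z\ge2\,\mathbb E\ln h(F)$.

Adding the two bounds shows that $L(F)\ge\frac m2\ln(1-\rho^2)$. By (11), the loss of $F^*$ exceeds this by at most $-\ln(1-\rho^2)-\rho^2\le\rho^4$. ∎

### D.2 Temperature

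Let $\rho=2/(\tau n)\le\frac12$. Let $c$ consist of $n$ bits with correlation $\rho$, and let $b$ be a bit with correlation $\rho/3$. Then $I\le2n\rho^2=4\rho/\tau$.

Take $f^*=c/\sqrt n$, padded with zeros, and let $Q$ be the law of $(x,\hat x)$ for this encoder. Under $Q$, each coordinate of $c$ has correlation $q=\tanh(\rho/2)\le\rho/2$, and everything else is resampled. View $P$ and $Q$ as operators on $L^2(p)$. For unit-norm $f$, (10) reads

$$
L(F)\ge-\tau^{-1}\,\mathbb E\langle f,(P-Q)f\rangle-\mathrm{KL}(Q\,\|\,p\otimes p).
$$

The eigenvalues of $P-Q$ are as follows.

- On products of $k$ coordinates of $c$, they equal $\rho^k-q^k\le k\rho^{k-1}(\rho-q)\le\rho-q$.
- On $b$ times such a product, they are at most $\rho/3<\rho-q$.
- On the orthogonal complement of these functions, they vanish.

Hence $L(F)\ge-(\rho-q)/\tau-\mathrm{KL}(Q\,\|\,p\otimes p)$, with equality at $f^*$. Equality forces $f$ to be a function of $c$. So every minimizer erases $b$, and $\ell\ge\rho/3\ge\tau I/12$. ∎

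### D.3 Negatives

Let $c$ be uniform on $N$ symbols and shared by both views. Let $b$ be a bit with correlation $\frac12$. Then $\ln N\le I\le\ln(2N)$.

Map the symbols to distinct points of the sphere, ignore $b$, and let $\hat\Lambda=\lambda\,\mathrm{Id}$ with $\lambda\to\infty$. The loss tends to

$$
\mathbb E\ln\big(1+\mathrm{Bin}(M,1/N)\big)-\ln(M+1)\le M/N-\ln(M+1).
$$

Since $V(m)\ge-\ln(M+1)$, a large $\lambda$ gives a $2M/N$-minimizer with $\ell\ge\frac12$. Finally, $2M/N\le4Me^{-I}$. ∎

### D.4 Spectral Encoders and Linear Readouts

Let $N$ be a power of two with $2m<N\le4m$. The source contains a uniform symbol among $N$. The symbol $c$ of each view copies it with probability $\sqrt\rho$ and is otherwise drawn uniformly. Add a bit $b$ with correlation $\rho/2$. Convexity of the KL divergence gives $I\le\rho\ln N+\rho^2/4\le2\rho\ln(4m)$.

The $N$ leading eigenfunctions of $P$ span the functions of $c$ and have eigenvalues $1$ and $\rho$. All other eigenvalues are at most $\rho/2$. A spectral encoder of width $m$ therefore erases $b$.

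For the second claim, use the $N-1\ge2m$ nonconstant Walsh functions $\chi$ of the source symbol as labels. They satisfy $\mathbb E[y\mid x]=\sqrt\rho\,\chi(c)$, and the functions $\chi(c)$ are centered and orthonormal. Their projections onto the span of the centered coordinates of $F$ have squared norms summing to at most $m$. One of these squared norms is therefore at most $\frac12$, and that label has affine error at least $\rho/2$. ∎

### D.5 Persistent Mismatch

Let $s$ be uniform on the circle, and let each view $x=z$ have density $1+\cos(z-s)$ with respect to the uniform law. Then $r=1+\frac12\cos(z-z^+)$. This ratio is bounded, and $z$ is visible by Prop. 1 iv). The operator $P$ has eigenvalue $\frac14$ at frequency one and vanishes at higher frequencies.

Let $Q$ be the coupling whose increment follows the von Mises law with first Fourier coefficient $\frac14$. All its Fourier coefficients are positive, so $Q-P$ is positive semidefinite. Hence $\mathbb E_Pd\ge\mathbb E_Qd$ for every encoder.

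Among increments with this first coefficient, the von Mises law uniquely minimizes the divergence from the uniform law. By (10), every encoder of every width satisfies

$$
L(F)\ge-\mathrm{KL}(Q\,\|\,p\otimes p)>-I .\qquad∎
$$
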